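# Predictive Coding Can Be Exponentially Less Sample Efficient than Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding (PC) has been argued to learn from fewer samples than backpropagation (BP), above all in deep and narrow networks, because its updates are better aligned with the output error. We analyse whole training trajectories of square deep linear networks and prove that the comparison reverses at large depth. For every bounded regression problem with non-degenerate inputs and noise, PC started from orthogonal or balanced weights needs $e^{\Omega(L)}$ samples to settle within a constant of the optimal error, where $L$ is the depth. This holds with exact inference and for a broad class of learning-rate schedules, including adaptive ones. On an open set of the same problems, online BP reaches excess error $\alpha$ from $O(1/\alpha)$ samples at every depth. The cause is that PC accumulates its past errors in the imbalance between adjacent layers, which lets it lower its energy without improving its predictions. Using the feedforward presynaptic activity in the weight update restores the sample bound of BP. The effect also occurs without noise: a width-one PC network can follow only $O(\log N)$ task switches in $N\le e^{cL}$ samples, while BP can follow $\Omega(N)$.

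## 1 Introduction

In predictive coding (PC), a network first relaxes its activity to minimise local prediction errors and then updates each weight from locally available signals [1, 2]. Song et al. [3] reported that this procedure learns from fewer samples than backpropagation (BP) and copes better with online and continual learning. Oliviers, Lominadze and Bogacz [4] proposed an explanation in deep linear networks (DLNs): inference counteracts a distortion that the weights introduce into BP's updates, so that the prediction moves more directly towards its target. They concluded that PC should gain most in deep, narrow and pre-trained networks. An analysis of saddle points led to a similar expectation for deep, narrow networks [5].

These analyses describe a single update or a neighbourhood of a critical point. They do not bound the number of samples needed to learn. Meanwhile, standard PC deteriorates with depth in benchmarks [6], which is often attributed to slow or ill-conditioned inference [7, 8]. This leaves open whether a deep PC network would be more sample efficient than BP if inference were exact.

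This paper shows that it can instead be exponentially less efficient. The setting is favourable to PC: the network is linear, inference is exact, and the initial weights may be orthogonal.

The reason is that PC has two ways to lower its energy. It can predict better, or it can shrink its early layers and expand its late layers, so that a tiny error in the middle of the network explains a large error at the output. We prove that a deep network keeps using the second way for an exponentially long time, and that this biases its predictions. To our knowledge, this is the first sample complexity lower bound that separates PC from BP.

### Summary of contributions

- We show that every PC update adds the covariance of its errors to the imbalance between adjacent layers, which BP conserves to first order (Theorem 1).
- We prove that PC needs $e^{\Omega(L)}$ samples on every bounded, non-degenerate noisy regression problem, at any fixed width (Theorem 2). This is the main result.
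- We prove a depth-independent sample bound for BP and for PC with feedforward presynaptic activity, which locates the cause of the separation (Theorem 3).
- We show that PC can fail while free of interference (Proposition 4), and that it slows down exponentially with the number of task switches on noiseless data (Theorem 5).

## 2 Background and Related Work

### 2.1 Deep linear networks

We consider square networks with weights $W_1,\dots,W_L\in\mathbb R^{n\times n}$, the default architecture of [4]. The width $n$ is arbitrary but fixed as $L$ grows, so the networks are deep and narrow. Write

$$W=W_L\cdots W_1,\qquad J_l=W_L\cdots W_{l+1},\qquad \hat x_l=W_l\cdots W_1x,\qquad r=y-Wx,$$

with $J_L=I$ and $J_0=W$. We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

The *imbalance* at hidden layer $l$ is

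$$D_l=W_{l+1}^\top W_{l+1}-W_lW_l^\top .$$

BP's gradient flow conserves every $D_l$ [9, 10]. A network is *balanced* if all $D_l$ vanish. In that case $J_lJ_l^\top=(W_LW_L^\top)^{L-l}$, and every layer has singular values $\sigma_i(W)^{1/L}$ [9]. Examples are orthogonal initialisations, linear residual networks with zero residual weights, and networks pre-trained from either by BP's gradient flow.

Narrow networks trained with BP can take exponential time from Gaussian weights [11, 12]. Orthogonal or balanced initialisation is the standard remedy [12, 13, 14]. Our lower bound for PC holds from exactly these initialisations.

### 2.2 Learning with predictive coding

PC clamps $x_0=x$ and $x_L=y$ and minimises the energy

$$E=\tfrac12\sum_{l=1}^L\|x_l-W_lx_{l-1}\|^2$$

over the hidden activities. Let $x_l^*$ be the minimiser and $\epsilon_l=x_l^*-W_lx_{l-1}^*$ the errors. Stationarity gives $\epsilon_l=W_{l+1}^\top\epsilon_{l+1}$, and telescoping gives $r=\sum_lJ_l\epsilon_l$. Hence, as in [4, 5],

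$$\epsilon_l=J_l^\top S^{-1}r,\qquad 2E=r^\top S^{-1}r,\qquad S=\sum_{l=1}^LJ_lJ_l^\top. \tag{1}$$

We also set $\epsilon_0=W_1^\top\epsilon_1$. With $\mathbb E_B$ denoting the mean over a batch, update number $t$ is

$$\Delta W_l=\eta_tG_l,\qquad G_l=\mathbb E_B[\epsilon_lx_{l-1}^{*\top}]. \tag{2}$$

Under feature-learning parameterisations, this update approaches BP when the width far exceeds the depth [15]. We study the opposite regime.

Two empirical papers anticipate parts of our mechanism. Kinghorn et al. [16] observed that the sizes of PC's weight matrices drift apart, and linked this to slower inference. Qi et al. [17] conjectured that updates based on post-inference activity introduce errors that build up with depth.

### 2.3 Target alignment and sample complexity

In the small-step limit, a PC update on one sample changes its prediction in the direction

$$\sum_{l=1}^LJ_lJ_l^\top S^{-1}r\;(x_{l-1}^{*\top}\hat x_{l-1}), \tag{3}$$

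as derived in [4]. The cosine between this vector and $r$ is the *target alignment*, and its component orthogonal to $r$ is the *interference*.

To measure sample efficiency directly, we draw $z=(x,y)\in\mathbb R^{2n}$ from a distribution satisfying

$$\|z\|\le1\ \text{ almost surely},\qquad \mathbb E[zz^\top]\succeq\mu I\ \text{ for some }\mu>0. \tag{4}$$

For bounded data, the first condition is a choice of units, since rescaling the data rescales the learning rate. The second says that the inputs span $\mathbb R^n$ and that no direction of the output is an exact linear function of the input. Label noise can ensure this, and so can a nonlinear target.

Let $\Sigma=\mathbb E[xx^\top]$ and let $V=\mathbb E[yx^\top]\Sigma^{-1}$ be the least-squares map. The excess error after $t$ updates is

$$\mathcal R_t=\mathbb E\|y-W(t)x\|^2-\mathbb E\|y-Vx\|^2=\|(W(t)-V)\Sigma^{1/2}\|_F^2 .$$

Update $t$ uses $B_t\ge1$ fresh independent samples. We allow $B_t=\infty$ for the exact gradient, which covers full-batch training on a finite dataset. Let $\mathcal N(\alpha)$ be the least $N$ such that $\mathcal R_t\le\alpha$ for all $t\ge N$, or infinity if there is none. Settling at accuracy $\alpha$ takes at least $\mathcal N(\alpha)$ samples, with equality in online learning.

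## 3 Results

### 3.1 PC stores its errors in the imbalance between layers

We begin with a property that holds for finite steps and arbitrary sequences of data.

> **Theorem 1 (Accumulation of imbalance).** Train a balanced network with PC on any batches satisfying $\|x\|,\|y\|\le1$, with $\eta_t\in[0,1]$. At every update and for $1\le l<L$,
> $$\Delta D_l\succeq\eta_t\,\mathbb E_B[\epsilon_l\epsilon_l^\top],\qquad \operatorname{tr}\Delta D_l\le\eta_t\,\mathbb E_B\big[2\|\epsilon_l\|^2+\|\epsilon_{l+1}\|^2\big].$$
> At all times, $\|x_l^*\|$ is convex in $l$ for every clamped pair $(x,y)$. In particular, $\|x_l^*\|\le\max(\|x\|,\|y\|)$.

The proof is in Appendix A. Errors of opposite sign do not cancel in $D_l$. As long as errors persist, the late layers keep growing relative to the early layers.

### 3.2 PC needs exponentially many samples in deep, narrow networks

To compare different schedules, we measure training on a logarithmic clock:

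$$T_t=\sum_{i<t}\eta_i,\qquad \omega_t=\frac{\eta_t}{1+T_t},\qquad \Omega_N=\sum_{t<N}\omega_t .$$

Since $1+T_{t+1}=(1+T_t)(1+\omega_t)$, learning rates in $[0,1]$ give

$$\log(1+T_N)\le\Omega_N\le2\log(1+T_N). \tag{5}$$

> **Theorem 2 (Exponential sample complexity of PC).** Let the data satisfy (4). Train with PC from a balanced network whose product $W(0)$ is a fixed invertible matrix. The learning rates and batch sizes may depend on $L$ and on all earlier batches, subject to
> $$0\le\eta_t\le1,\qquad \sum_t\eta_t^2/B_t\le\nu .$$
> For every $\delta>0$ there are $c,C>0$, depending only on $n,\mu,W(0),\nu,\delta$, such that for $L\ge C$, with probability at least $1-\delta$,
> $$\sum_{t<N}\omega_t\,\mathbf 1\{\mathcal R_t>c\}\ \ge\ c\,\Omega_N-C\qquad\text{for every $N$ with }\Omega_N\le cL. \tag{6}$$
> On this event, if $\sum_t\eta_t=\infty$, then
> $$\mathcal N(c)\ge e^{cL}.$$

The proof is in Appendices B and C. The schedules include online learning with Robbins–Monro rates and full-batch learning with a constant rate.

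Inequality (6) says that the error exceeds a constant for a constant fraction of logarithmic time, on every long enough time scale up to an exponential one. The predictor may pass through $V$, but it cannot stay near it. This applies even to a network pre-trained to the optimum, with $W(0)=V$.

The proof rests on the identity

$$\langle W_l,\epsilon_lx_{l-1}^{*\top}\rangle=\epsilon_0^\top x+\sum_{1\le k<l}\|\epsilon_k\|^2, \tag{7}$$

which gives the first-order growth of $\frac12\|W_l\|_F^2$. The first term is common to all layers, and its mean vanishes at $W=V$. The second term inflates each layer by the energy below it.

Suppose that a constant share of the energy lies below a constant share of the layers. Then this inflation makes $|\det W|$ grow, unless the first term compensates. The first term can compensate only if $W$ is far from $V$.

The main work is to prove that the energy stays in the interior of the network for an exponentially long time. A sharp peak of energy needs a large imbalance nearby, and imbalance builds up only where energy has already been. We show that the energy therefore drifts towards either end by ever smaller amounts, whose sum is too small to reach it.

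### 3.3 Feedforward presynaptic activity removes the dependence on depth

Consider the update

$$\Delta W_l=\eta_t\,J_l^\top Pr\,\hat x_{l-1}^\top . \tag{8}$$

With $P=I/L$, this is BP with learning rate $\eta_t/L$. With $P=S^{-1}$, it is PC with $x_{l-1}^*$ replaced by $\hat x_{l-1}$, the "S-only" ablation of [4].

> **Theorem 3 (Depth-independent sample complexity).** Take the data and initialisation of Theorem 2, and suppose that $\mathcal R_0<\sigma_{\min}(V\Sigma^{1/2})^2$. Let $P=I/L$ or $P=S^{-1}$. For every $\delta>0$ there are a schedule $\eta_t\propto1/(t+t_0)$ and a constant $C$, both independent of $L$, with the following property. For each $\alpha\in(0,1)$, online learning with (8) satisfies
> $$\mathcal N(\alpha)\le C/\alpha$$
> with probability at least $1-\delta$.

The proof, in Appendix D, adapts the argument of Arora et al. [14] to stochastic updates. The hypothesis is their deficiency margin: the initial predictor is better than every singular one. It defines a non-empty open set of problems, on which Theorems 2 and 3 separate PC from BP exponentially.

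The S-only rule has the same inference and the same errors as PC. The separation is therefore caused by the use of post-inference activity on the presynaptic side.

### 3.4 Updates without interference need not learn

The constant $c$ in Theorem 2 is small, but the actual bias can be large. Suppose that $(x,y)$ and $(y,x)$ have the same second moments. An example is predicting one noisy view of a stimulus from another.

> **Proposition 4 (No learning in the deep limit).** For such data satisfying (4), run full-batch PC from $W_l=I$ with $\eta_t\in[0,1]$. For every $t$ there is a constant $C_t$, independent of $L$, such that $\|W(t)-I\|\le C_t/L$ for all large $L$.

The proof is in Appendix E. In the deep limit, the two halves of the network change in opposite directions, and the output remains a copy of the input.

For instance, let $\mathbb E[xx^\top]=\mathbb E[yy^\top]=sI$ and $\mathbb E[yx^\top]=\lambda sI$, where $\sqrt n/(1+\sqrt n)<\lambda<1$. Theorems 2 and 3 both apply. BP learns to predict $\lambda x$, while PC in the deep limit keeps predicting $x$.

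Along this full-batch trajectory every layer is a multiple of the identity, so (3) is parallel to $r$ for every sample. PC thus has no interference at any time and still needs exponentially many updates.

### 3.5 PC slows down exponentially with the number of task switches

Errors also persist when the data are noiseless but the task changes. Let $n=1$ and $0<v_-<v_+$. Consider any stream $y_t=v_tx_t$ with $v_t\in\{v_-,v_+\}$ and $|x_t|,|y_t|\le1$. Start from equal positive weights with product in $[v_-,v_+]$. We say that the network *follows a switch* each time $W$ passes from the lowest quarter of this interval to the highest quarter, or back.

> **Theorem 5 (Loss of plasticity).** There are $\bar\eta,c,C>0$, depending only on $v_\pm$, such that the following holds for $L\ge C$. On every stream and for any $\eta_t\in[0,\bar\eta]$, online PC follows at most $C\log(2+N)$ switches in its first $N\le e^{cL}$ updates.
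>
> If $|x_t|$ is bounded away from zero, BP with learning rate $\bar\eta/L$ reaches the quarter containing the current target within a number of samples independent of $L$ and of the earlier tasks.

The proof is in Appendix F. Constant learning rates are allowed here. Following $k$ switches takes PC $e^{\Omega(k)}$ samples, for $k$ up to order $L$. BP needs $O(k)$ samples when the tasks alternate in blocks of a suitable constant length.

> **Takeaway: When is PC less sample efficient than BP?**
> - **Architecture.** The network is much deeper than it is wide.
> - **Data.** Errors persist, because of noise, model mismatch or changing tasks.
> - **Remedy.** In noisy regression, using feedforward presynaptic activity restores the depth-independent bound of BP.

## 4 Conclusion and Future directions

Target alignment describes how one update changes the prediction for the current sample. Sample efficiency also depends on what that update leaves behind in the weights. In PC, each update leaves a positive increment of imbalance. In a deep, narrow network, these increments bias the predictor for exponentially many updates and reduce its ability to adapt. Faster inference cannot remove this obstacle, since our results assume exact inference.

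### 4.1 Limitations and future directions

Our results concern square linear networks with balanced initial weights. They do not cover Gaussian initialisation, wider hidden layers or nonlinearities. They are asymptotic in depth, with unoptimised constants, and so are consistent with the experiments at small depth in [4].

For online learning at a constant rate, we prove only the width-one Theorem 5. Unbounded learning rates, Adam, weight decay, weak nudging and the rescaled rules of [4] fall outside our assumptions. Finding a rule that prevents the accumulation of imbalance without storing the feedforward pass is a natural next problem.

# Appendix

The positive constants $c$ and $C$ may change from line to line and never depend on $L$.

## A Proof of Theorem 1: accumulation of imbalance

We use induction on time, with the hypothesis that all $D_l\succeq0$. Equivalently, $\|W_l^\top u\|\le\|W_{l+1}u\|$ for all $u$. This is the analogue of hyponormality for an operator, and the first step resembles the classical norm inequality for such operators [18].

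The stationarity condition reads

$$x_l^*+W_{l+1}^\top W_{l+1}x_l^*=W_lx_{l-1}^*+W_{l+1}^\top x_{l+1}^* .$$

Taking the inner product with $x_l^*$ gives

$$2\|x_l^*\|\,\|W_{l+1}x_l^*\|\le\|x_l^*\|^2+\|W_{l+1}x_l^*\|^2\le\|W_{l+1}x_l^*\|\big(\|x_{l-1}^*\|+\|x_{l+1}^*\|\big).$$

If $W_{l+1}x_l^*=0$, the second inequality forces $x_l^*=0$. Otherwise we divide by its norm. In both cases $2\|x_l^*\|\le\|x_{l-1}^*\|+\|x_{l+1}^*\|$. This proves convexity, so all activities in the batch have norm at most one.

By Cauchy–Schwarz, $\|G_l^\top u\|^2\le\mathbb E_B(u^\top\epsilon_l)^2$ for every $u$. That is,

$$G_lG_l^\top\preceq\mathbb E_B[\epsilon_l\epsilon_l^\top]. \tag{9}$$

We also have $W_{l+1}^\top G_{l+1}=\mathbb E_B[\epsilon_lx_l^{*\top}]$ and $G_lW_l^\top=\mathbb E_B[\epsilon_l(x_l^*-\epsilon_l)^\top]$. Expanding the updated imbalance therefore gives

$$\Delta D_l=2\eta_t\,\mathbb E_B[\epsilon_l\epsilon_l^\top]+\eta_t^2\big(G_{l+1}^\top G_{l+1}-G_lG_l^\top\big).$$

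Both bounds follow from (9) and $\eta_t\le1$. In particular $\Delta D_l\succeq0$, which completes the induction. ∎

## B The energy stays in the interior of the network

This appendix proves a deterministic lemma used for Theorems 2 and 5.

For each time $t$, let $h_t\ge0$, and let $p_{t,0},\dots,p_{t,L}$ be positive with $\sum_{k=1}^Lp_{t,k}=1$. In the applications, $p_{t,k}$ is the share of the energy at layer $k$. Let $m_t$ be the largest integer $m\ge0$ such that

$$\sum_{0\le k<m}p_{t,k}\le\tfrac14\qquad\text{and}\qquad\sum_{L-m<k\le L}p_{t,k}\le\tfrac14 .$$

The indices from $m_t$ to $L-m_t$ carry mass at least $1/2$, so $m_t\le L/2$. Define

$$\theta_t=m_t/L,\qquad \tau_t=\sum_{i<t}h_i,\qquad X_t=\sum_{i<t}h_i\theta_i,\qquad f_{t,k}=\log(Lp_{t,k}).$$

**Lemma 6.** For every $A\ge4$ there is $\theta_*>0$ such that the following holds once $L$ is large enough in terms of $A$. Suppose that for all $t\le N$ we have $h_t\le A$, $\tau_t\le L$, and

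- (a) $|f_{t,k}-f_{t,k-1}|\le A(1+\tau_t)/L$ for $1\le k\le L$;
- (b) $f_{t,k+1}-2f_{t,k}+f_{t,k-1}\ge-\frac AL\sum_{i<t}h_ip_{i,k}$ for $1\le k<L$;
- (c) $\max(f_{t,0},f_{t,L})\le A-X_t/A$.

Then $\theta_t\ge\theta_*$ for all $t\le N$.

**Proof.** Choose, in this order,

$$\gamma=\frac1{20A^2},\qquad Y_0=\frac{32A\log(2/\gamma)}{\gamma},\qquad \tau_*=e^{24AY_0}+A,\qquad \beta=\min\Big(\frac\gamma2,\frac{\gamma Y_0}{\tau_*}\Big).$$

Note that $Y_0\ge2A^2$. Call $t$ *early* if $X_t<Y_0$.

**Early times.** Suppose that $24A(1+\tau_t)\le L$, and put $w=\lfloor L/(A(1+\tau_t))\rfloor\le L/4$. Every index $k$ has $w$ consecutive neighbours on one side that lie in $\{1,\dots,L-1\}$. By (a), each has mass at least $p_{t,k}/3$. Thus $p_{t,k}\le3/w$ and $m_t\ge\lfloor w/12\rfloor$. It follows that

$$\theta_t\ge\frac1{24A(1+\tau_t)},\qquad X_{t+1}-X_t\ge\frac1{24A}\log\frac{1+\tau_{t+1}}{1+\tau_t}.$$

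Take $L\ge24Ae^{24AY_0}$. By induction, every early time satisfies $1+\tau_t\le e^{24AY_0}$ and $\theta_t\ge e^{-24AY_0}/(24A)$. The sum of $h_t$ over early times is at most $\tau_*$.

**A tail bound.** Fix a time $t$ that is not early, and integers $0<g<b\le\beta L$. We claim that

$$M:=\sum_{i<t}h_i\sum_{1\le k<b}p_{i,k}\le\frac{X_t}{4A^2\beta}\quad\Longrightarrow\quad\sum_{0\le k<b-g}p_{t,k}\le\beta+\exp\Big(-\frac{gX_t}{4A\beta L}\Big). \tag{10}$$

Indices with $f_{t,k}<0$ contribute at most $b/L\le\beta$. Now let $k<b-g$ have $f_{t,k}\ge0$. By (c), $f_{t,0}\le-X_t/(2A)$. Hence some increment $f_{t,j}-f_{t,j-1}$ with $j\le k$ is at least $X_t/(2A\beta L)$. By (b), every later increment up to index $b$ is at least

$$\frac{X_t}{2A\beta L}-\frac{AM}{L}\ge\frac{X_t}{4A\beta L}.$$

Therefore $p_{t,k}\le p_{t,k+g}\exp(-gX_t/(4A\beta L))$. Summing over these $k$ proves (10). The same argument applies at the other end, with $k$ replaced by $L-k$.

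**Later times.** Let $Y_j=(1+\gamma)^jY_0$, and say that $t$ is in stage $j$ if $Y_j\le X_t<Y_{j+1}$. Set

$$b_0=\lfloor\beta L\rfloor,\qquad g_j=\Big\lceil\frac{4A\beta L\log(2/\gamma)}{Y_j}\Big\rceil,\qquad b_{j+1}=b_j-g_j .$$

Since $X_t\le L$, only stages with $j=O(\log L)$ occur. Over this range, $\sum_jg_j\le\beta L/4+O(\log L)$ by the choice of $Y_0$. Hence $b_{j+1}\ge\beta L/2$ for large $L$.

We prove by induction on $t$ that, in stage $j$, the first $b_{j+1}$ indices carry mass at most $\gamma$, and so do the last $b_{j+1}$ indices. This implies $\theta_t\ge\beta/2$.

Let $t$ be in stage $j$. By the induction hypothesis, each $i<t$ that is not early has $h_i\le2(X_{i+1}-X_i)/\beta$. With $b=b_j$, the sum $M$ has three parts:

- Early times contribute at most $\tau_*\le\gamma X_t/\beta$.
- Times in previous stages have mass at most $\gamma$ below $b_j$. They contribute at most $2\gamma X_t/\beta$.
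- Times in stage $j$ contribute at most $2(X_t-Y_j)/\beta\le2\gamma X_t/\beta$.

Thus $M\le5\gamma X_t/\beta=X_t/(4A^2\beta)$. Applying (10) with $g=g_j$ bounds the mass below $b_{j+1}$ by $\beta+\gamma/2\le\gamma$. The other end is treated identically.

The lemma follows with $\theta_*=\min\big(\beta/2,\ e^{-24AY_0}/(24A)\big)$. ∎

## C Proof of Theorem 2: exponential sample complexity

For the current weights and an independent sample, define

$$\mathcal E_k=\mathbb E\|\epsilon_k\|^2,\qquad \mathcal E=\sum_{k=1}^L\mathcal E_k,\qquad \kappa=\mathbb E[\epsilon_0^\top x],\qquad \bar G_l=\mathbb E[\epsilon_lx_{l-1}^{*\top}].$$

At time $t$, set

$$q_t=L\mathcal E,\qquad h_t=\eta_tq_t,\qquad p_{t,k}=\mathcal E_k/\mathcal E,\qquad \rho_t=\min(1,\sqrt{\mathcal R_t}).$$

Define $m_t,\theta_t,\tau_t,X_t,f_{t,k}$ as in Appendix B. Note that $\mu\le1$.

### C.1 The errors at the two ends are small

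If $M$ is any matrix, (4) gives $\|Mz\|^2\le\|M\|_F^2\le\mathbb E\|Mz\|^2/\mu$. Each error is linear in $z$, so every sample satisfies

$$\|\epsilon_k\|^2\le\mathcal E_k/\mu. \tag{11}$$

Since $r=[-W,\ I]z$, the matrix $R=\mathbb E[rr^\top]$ satisfies $R\succeq\mu(I+WW^\top)$. By (1), $\mathcal E=\operatorname{tr}(S^{-1}R)>0$, and

$$\mathcal E_0+\mathcal E_L=\operatorname{tr}\big((I+WW^\top)S^{-1}RS^{-1}\big)\le\frac{\operatorname{tr}\big((S^{-1}R)^2\big)}\mu\le\frac{\mathcal E^2}\mu. \tag{12}$$

Now $\epsilon_0=Mz$ with $M=W^\top S^{-1}[-W,\ I]$, so $\|M\|_F\le\mathcal E/\mu$. In particular, both $\|\epsilon_0\|$ and $\|W^\top S^{-1}\|$ are at most $\mathcal E/\mu$. Because $\mathbb E[(y-Vx)x^\top]=0$, we have $\kappa=\mathbb E[x^\top W^\top S^{-1}(V-W)x]$. These facts give

$$\|\epsilon_0\|\le\mathcal E/\mu,\qquad|\kappa|\le\rho_t\,\mathcal E/\mu. \tag{13}$$

To verify (7), note that

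$$\langle W_l,\epsilon_lx_{l-1}^{*\top}\rangle=\epsilon_{l-1}^\top x_{l-1}^*,\qquad \epsilon_k^\top x_k^*-\epsilon_{k-1}^\top x_{k-1}^*=\|\epsilon_k\|^2,$$

and sum over $k<l$. Taking expectations,

$$\langle W_l,\bar G_l\rangle=\kappa+F_l,\qquad F_l=\sum_{1\le k<l}\mathcal E_k. \tag{14}$$

By the definition of $m_t$, the first $m_t$ layers have $F_l\le\mathcal E/4$, and the last $m_t$ layers have $F_l\ge3\mathcal E/4$.

### C.2 The layers stay close to orthogonal

By (13), $W_1^\top G_1=\mathbb E_B[\epsilon_0x^\top]$ has norm at most $\mathcal E/\mu$. By (9) and (11), $\|G_1\|^2\le\mathcal E/\mu$. One update therefore changes $W_1^\top W_1$ by at most $3h_t/(\mu L)$ in norm.

Theorem 1 and (11) give $D_k\succeq0$ and $\sum_k\operatorname{tr}D_k\le3\tau_t/(\mu L)$. By Weyl's inequality, the ordered squared singular values of $W_k$ and $W_{k+1}$ differ by at most $\operatorname{tr}D_k$. Initially they equal $\sigma_i(W(0))^{2/L}=1+O(1/L)$. Hence, at all times,

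$$|\sigma_i(W_l)^2-1|\le C(1+\tau_t)/L\qquad\text{for all }i,l. \tag{15}$$

Choose $c_0\in(0,1]$ so that, for large $L$, the right side is at most $1/2$ whenever $\tau_t\le c_0L$. Call such times *regular*. They form an initial segment of training.

By (15), $\|S\|\le Le^{C(1+\tau_t)}$. Since $\mathcal E\ge\mu/\|S\|$,

$$q_t\ge\mu e^{-C(1+\tau_t)}. \tag{16}$$

Initially $S\succeq L\min(1,\sigma_{\min}(W(0))^2)I$, so $q_0\le C$.

### C.3 Energy in the interior decays

At a regular time, (14) shows that $|\langle W_l,\bar G_l\rangle|\ge\mathcal E/4$ either for all of the first $m_t$ layers or for all of the last $m_t$ layers. Also $\|W_l\|_F^2\le3n/2$. With norms and inner products summed over layers, this gives

$$\frac{\eta_t\|\bar G\|_F^2}{\mathcal E}\ge\frac{h_t\theta_t}{24n}. \tag{17}$$

At any time, write $G=\bar G+\xi$, and let $\mathbb E_t$ denote expectation given the past. Activities have norm at most one, so $\|\bar G\|_F^2\le\mathcal E$ and $\mathbb E_t\|\xi\|_F^2\le\mathcal E/B_t$.

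We bound the new energy by evaluating it at the old equilibrium activities:

$$\begin{aligned}\mathcal E^{\rm new}&\le\mathcal E-2\eta_t\langle\bar G,G\rangle+\eta_t^2\|G\|_F^2\\&\le\mathcal E-\eta_t\|\bar G\|_F^2-2\eta_t(1-\eta_t)\langle\bar G,\xi\rangle+\eta_t^2\|\xi\|_F^2 .\end{aligned}$$

Dividing by $\mathcal E$ and using $\log u\le u-1$,

$$\log(q_{t+1}/q_t)\le-\eta_t\|\bar G\|_F^2/\mathcal E+\zeta_t+\zeta_t' .$$

Here $\zeta_t$ is a martingale difference with conditional variance at most $4\eta_t^2/B_t$, and $\zeta'_t\ge0$ has conditional mean at most $\eta_t^2/B_t$. By Doob's and Markov's inequalities, there is $Z=Z(\nu,\delta)$ that bounds the absolute values of all partial sums of both sequences, with probability at least $1-\delta/2$.

We work on this event. Then $q_t\le\bar q$ at all times, for a deterministic constant $\bar q$. By (17), for regular $s\le t$,

$$q_t\le q_s\exp\Big(3Z-\frac{X_t-X_s}{24n}\Big). \tag{18}$$

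### C.4 The energy decays like $1/T_t$ for an exponentially long time

We check the hypotheses of Lemma 6 at regular times. The layers are invertible, so all $p_{t,k}$ are positive. Moreover $h_t\le\bar q$ and $\tau_t\le L$.

Condition (a) follows from (15), because $\mathcal E_{k-1}/\mathcal E_k$ lies between the extreme squared singular values of $W_k$. In particular $\mathcal E_k\le2\mathcal E_{k-1}$.

For (b), apply Cauchy–Schwarz to $\mathcal E_k=\mathbb E[\epsilon_{k+1}^\top W_{k+1}\epsilon_k]$:

$$\mathcal E_k^2\le\mathcal E_{k+1}\,\mathbb E\|W_{k+1}\epsilon_k\|^2=\mathcal E_{k+1}\big(\mathcal E_{k-1}+\mathbb E[\epsilon_k^\top D_k\epsilon_k]\big)\le\mathcal E_{k+1}\mathcal E_{k-1}(1+2\operatorname{tr}D_k).$$

The second difference of $f_{t,k}$ is therefore at least $-2\operatorname{tr}D_k$. Theorem 1, (11) and $\mathcal E_{k+1}\le2\mathcal E_k$ give

$$\operatorname{tr}D_k\le\frac4{\mu L}\sum_{i<t}h_ip_{i,k},$$

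which proves (b).

For (c), (12) gives $Lp_{t,0},\,Lp_{t,L}\le q_t/\mu$. Apply (18) with $s=0$.

The lemma now gives $\theta_t\ge\theta_*$ at every regular time. Thus (18) becomes $q_t\le Cq_se^{-c(\tau_t-\tau_s)}$. Since $\eta_s=h_s/q_s$,

$$q_tT_t\le C\sum_{s<t}h_se^{-c(\tau_t-\tau_s)}\le C\int_0^{\tau_t}e^{-c(\tau_t-u)}\,du\le C .$$

Hence $q_t\le C/(1+T_t)$. Combining this with (16) and (5), we obtain at regular times

$$h_t\le C\omega_t,\qquad c\,\Omega_t-C\le\tau_t\le C\,\Omega_t. \tag{19}$$

The upper bound on $\tau_t$ uses only earlier times, so it also holds at the first irregular time. For a small enough constant $c_1$, every $N$ with $\Omega_N\le c_1L$ is therefore regular and has $\tau_N\le Cc_1L$. We consider only such $N$ below.

### C.5 The inflation forces a prediction error

Let $\psi=\frac12\sum_l(\|W_l\|_F^2-n)$. Since $0\le u-1-\log u\le(u-1)^2$ on $[1/2,3/2]$, (15) gives

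$$\log|\det W(N)|\le\psi_N\le\log|\det W(N)|+C(1+\tau_N)^2/L .$$

Decreasing $c_1$ and taking $L$ large makes the last term at most $\theta_*(1+\tau_N)/4$. If $\mathcal R_N\le1$, then both $\|W(N)-V\|$ and $\|V\|$ are at most $\mu^{-1/2}$. Using also $\psi_0\ge\log|\det W(0)|$, we get

$$\psi_N-\psi_0\le C+\theta_*\tau_N/4\qquad\text{whenever }\mathcal R_N\le1. \tag{20}$$

On the other hand, (13), (14) and the bound on $F_l$ in the last $m_t$ layers give

$$\psi_{t+1}-\psi_t\ge\eta_t\sum_l\langle W_l,G_l\rangle\ge h_t\Big(\frac{3\theta_*}4-\frac{\rho_t}\mu\Big)+\zeta_t'', \tag{21}$$

where $\zeta_t''=\eta_t\mathbf 1\{q_t\le\bar q\}\sum_l\langle W_l,\xi_l\rangle$. The indicator equals one on our event.

By (7), (11) and (13), every sample satisfies $|\sum_l\langle W_l,\epsilon_lx_{l-1}^{*\top}\rangle|\le2q_t/\mu$. Thus $\zeta_t''$ is a martingale difference with conditional variance at most $C\eta_t^2/B_t$. All its partial sums are bounded by $C$ in absolute value, except with probability $\delta/2$. We exclude this event as well.

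Sum (21) and compare with (20). Whenever $\mathcal R_N\le1$, we obtain $\sum_{t<N}h_t\rho_t\ge\mu\theta_*\tau_N/2-C$. By (19), there is $c_2\in(0,1]$ such that

$$\sum_{t<N}\omega_t\rho_t\ge c_2\Omega_N-C. \tag{22}$$

For general $N$, let $N'\le N$ be the last time with $\mathcal R_{N'}\le1$, or zero if there is none. Inequality (22) holds at $N'$. The terms with $N'<t<N$ have $\rho_t=1$ and contribute at least $\Omega_N-\Omega_{N'}-1$. So (22) holds at $N$ as well, with $C$ increased by one.

Finally, $\rho_t\le c_2/2+\mathbf 1\{\mathcal R_t>c_2^2/4\}$. Substituting this into (22) proves (6).

If $\sum_t\eta_t=\infty$, take the largest $N$ with $\Omega_N\le cL$, so that $\Omega_N>cL-1$. For large $L$, the right side of (6) is positive. Let $t^*$ be the last time before $N$ with $\mathcal R_{t^*}>c$. By (5) and (6),

$$2\log(2+t^*)\ge\Omega_{t^*+1}\ge c^2L-C .$$

Since $\mathcal N(c)>t^*$, the exponential bound follows after decreasing $c$. ∎

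## D Proof of Theorem 3: depth-independent sample complexity

Fix $\bar{\mathcal R}$ strictly between $\mathcal R_0$ and $\sigma_{\min}(V\Sigma^{1/2})^2$. By Weyl's inequality, there is $K\ge1$ such that $\|W\|,\|W^{-1}\|\le K$ whenever the excess error is at most $\bar{\mathcal R}$. Let $t_{\rm exit}$ be the first time it exceeds $\bar{\mathcal R}$.

Call a network *$a$-regular* if every squared singular value of every layer lies in $[e^{-a/L},e^{a/L}]$. Put $a=\log(2K^2)+2$ and $\beta=L\sum_l\|D_l\|$. In this appendix, $G_l=J_l^\top Pr\hat x_{l-1}^\top$. An $a$-regular network has $\|P\|\le e^a/L$, and hence $\|G_l\|_F\le C/L$.

**The imbalance stays small.** For (8) we have $W_{l+1}^\top G_{l+1}=G_lW_l^\top$, so the first-order change in $D_l$ vanishes. Therefore $\beta\le C\sum_t\eta_t^2$, as long as all earlier networks are $a$-regular.

For $0\le l<j\le L$, let $Q_j=J_j(W_jW_j^\top)^{j-l}J_j^\top$. Then $Q_{l+1}=J_lJ_l^\top$ and $Q_L=(W_LW_L^\top)^{L-l}$. For $j<L$,

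$$Q_{j+1}=J_j(W_{j+1}^\top W_{j+1})^{j-l}J_j^\top .$$

In an $a$-regular network, $\|Q_{j+1}-Q_j\|\le e^{2a}L\|D_j\|$. Summing over $j$,

$$\|J_lJ_l^\top-(W_LW_L^\top)^{L-l}\|\le e^{2a}\beta. \tag{23}$$

**The network stays regular.** If $\sum_t\eta_t^2$ is a small enough constant, the network is $(a-1)$-regular before $t_{\rm exit}$. This holds initially. An update changes each layer by at most $C\eta_t/L$, so the next network is $a$-regular.

If that network also precedes $t_{\rm exit}$, then (23) with $l=0$ places the spectrum of $(W_LW_L^\top)^L$ in $[1/(2K^2),2K^2]$. The squared singular values of any other layer differ from those of $W_L$ by at most $\beta/L$. For small $\beta$, the network is again $(a-1)$-regular.

**The error contracts.** Before $t_{\rm exit}$, the symmetric part of $J_lJ_l^\top P$ is at least $(c/L)I$. For $P=I/L$ this is immediate. For $P=S^{-1}$, (23) shows that $LJ_lJ_l^\top S^{-1}$ is within $C\beta$ of

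$$(W_LW_L^\top)^{L-l}\Big(\frac1L\sum_{k=1}^L(W_LW_L^\top)^{L-k}\Big)^{-1}.$$

The two factors commute, so this matrix is symmetric and at least $e^{-2a}I$.

Let $H_l=(W_{l-1}\cdots W_1)^\top(W_{l-1}\cdots W_1)$, so that $H_l\succeq e^{-a}I$. Expanding the product of the updated layers,

$$\Delta W=\eta_t\sum_lJ_lJ_l^\top P\,rx^\top H_l+O(\eta_t^2).$$

The remainder is at most $C\sum_{j\ge2}\binom Lj(C\eta_t/L)^j$, so the bound is uniform in $L$. With $U=\mathbb E[rx^\top]=(V-W)\Sigma$,

$$\sum_l\langle U,J_lJ_l^\top PUH_l\rangle\ge\frac cL\sum_l\|UH_l^{1/2}\|_F^2\ge c\,\mathcal R_t .$$

The gradient of the excess error with respect to $W$ is $-2U$. Hence, for $t<t_{\rm exit}$,

$$\mathcal R_{t+1}\le(1-c_3\eta_t)\mathcal R_t+\zeta_t+C\eta_t^2, \tag{24}$$

where $\zeta_t$ is a martingale difference with $|\zeta_t|\le C\eta_t$. These constants do not depend on the schedule once $\sum_t\eta_t^2$ is small.

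**Conclusion.** Take $\eta_t=2/(c_3(t+t_0))$ with $t_0$ large. Summing (24) and applying Doob's inequality gives $\Pr(t_{\rm exit}<\infty)\le\delta/2$. Taking expectations in (24) gives, by induction,

$$\mathbb E\big[\mathcal R_t\mathbf 1\{t<t_{\rm exit}\}\big]\le C/(t+t_0).$$

Also by (24), $\mathcal R_t\mathbf 1\{t<t_{\rm exit}\}+C\sum_{i\ge t}\eta_i^2$ is a non-negative supermartingale. Its mean at time $N$ is at most $C/N$. It therefore exceeds $\alpha$ at some time $t\ge N$ with probability at most $C/(N\alpha)$. Choosing $N=\lceil2C/(\delta\alpha)\rceil$ completes the proof. ∎

## E Proof of Proposition 4: no learning in the deep limit

All $O(\cdot)$ bounds here are uniform in $l$ and may depend on $t$. We show by induction on $t$ that

$$W_l=I+O(1/L),\qquad W_l+W_{L+1-l}=2I+O(1/L^2). \tag{25}$$

Assume (25). Then $W_{L+1-l}W_l=I+O(1/L^2)$. Multiplying outwards from the middle gives $W_{L-l}\cdots W_{l+1}=I+O(1/L)$ for $l\le L/2$. In particular,

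$$W=I+O(1/L),\qquad J_{L+1-l}=J_l+O(1/L).$$

Moreover, $J_l$ and $J_l^{-1}$ are bounded, and $S^{-1}=O(1/L)$. Hence the matrices $P_l=\sum_{k=1}^lJ_kJ_k^\top S^{-1}$ satisfy $P_l+P_{L+1-l}=I+O(1/L)$.

Telescoping the errors gives $J_lx_l^*=Wx+P_lr$. Let $R=\mathbb E[(y-x)(y-x)^\top]$. The symmetry of the second moments gives $\mathbb E[(y-x)x^\top]=-R/2$. Substituting into (2),

$$G_l=J_l^\top S^{-1}R\,(P_l-\tfrac12I)^\top J_l^{-\top}+O(1/L^2).$$

Thus $G_l=O(1/L)$ and $G_l+G_{L+1-l}=O(1/L^2)$. This preserves (25), and with it $W=I+O(1/L)$. ∎

## F Proof of Theorem 5: loss of plasticity

Write $u_l=W_l^2$. We use the notation of Appendix B with

$$p_{t,k}=J_k^2/S,\qquad h_t=\eta_tLr^2/S,$$

where $r$ is the residual of the current sample. Then $\eta_t\epsilon_k^2=h_tp_{t,k}/L$. Call $t$ regular if $\tau_t\le c_0L$, for a small constant $c_0$. We show by induction that, at regular times, the weights are positive and $W\in[v_-,v_+]$.

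**Growth of $S$.** Theorem 1 gives $u_1\le\dots\le u_L$ and $u_L-u_1\le3\tau_t/L$. The geometric mean of the $u_l$ is $W^{2/L}$, so

$$|u_l-1|\le C(1+\tau_t)/L\le\tfrac12 . \tag{26}$$

Applying Theorem 1 again, with $\epsilon_{k+1}^2\le2\epsilon_k^2$,

$$\frac1L\sum_{i<t}h_ip_{i,k}\le D_k\le\frac4L\sum_{i<t}h_ip_{i,k}. \tag{27}$$

The second difference of $\log J_k^2$ in $k$ is $-\log(u_{k+1}/u_k)$. Its boundary values are $\log W^2$ and $0$. Solving this difference equation,

$$\log J_k^2=\Big(1-\frac kL\Big)\log W^2+\sum_{j=1}^{L-1}\frac{\min(j,k)\,(L-\max(j,k))}{L}\,\log\frac{u_{j+1}}{u_j}.$$

For $L/4\le k\le3L/4$, the coefficient in the sum is at least $\min(j,L-j)/4$. We also have $\log(u_{j+1}/u_j)\ge2D_j/3$ and $\sum_jp_{i,j}\min(j,L-j)\ge L\theta_i/2$. Together with (27), these give $\log J_k^2\ge X_t/12-C$. Therefore

$$S\ge cLe^{X_t/12},\qquad h_t\le Ce^{-X_t/12}. \tag{28}$$

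**One update.** By (7),

$$\frac{\Delta W_l}{W_l}=\frac{\eta_t(v_t-W)x_t^2}{Su_l}\Big(W+(v_t-W)\sum_{1\le k<l}p_{t,k}\Big).$$

The last factor lies between $W$ and $v_t$. All layers therefore move in the direction of $v_t-W$. Since $L/S\le C$, for small $\bar\eta$ they remain positive, and

$$|\Delta W|\le C\eta_t|v_t-W|\,x_t^2L/S\le|v_t-W|. \tag{29}$$

This completes the induction.

**Counting switches.** Conditions (a), (b) and (c) of Lemma 6 follow from (26), (27) and (28), respectively. Hence $X_t\ge\theta_*\tau_t$ and $h_t\le Ce^{-c\tau_t}$. The quantity $e^{c\tau_t}$ thus increases by at most $C$ per update, so

$$\tau_N\le C\log(2+N)$$

up to and including the first irregular time. That time is therefore larger than $e^{cL}$.

While the network follows an upward switch, its upward steps total at least $(v_+-v_-)/2$. Each starts below the highest quarter and has $v_t=v_+$, so $|v_t-W|\ge(v_+-v_-)/4$. For these steps, (29) gives $|\Delta W|\le Ch_t$. Downward switches are treated in the same way. Each switch therefore increases $\tau$ by at least a constant, which proves the bound for PC.

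**Backpropagation.** Under BP all layers remain equal, and

$$\frac{\Delta W_l}{W_l}=\frac{\bar\eta}L\,(v_t-W)\,x_t^2\,W^{1-2/L}.$$

For small $\bar\eta$, the product moves towards $v_t$ by a fraction of the gap between $c\bar\eta x_t^2$ and one. If $|x_t|$ is bounded away from zero, a constant number of samples reduces the gap to a quarter of the interval. ∎
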